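# Quantile dynamic programming with several shocks: Sharp bounds on the failure of concavity

Claude

*Autonomous unpublished manuscript*

This paper determines how far the concavity theorem for dynamic quantile models of de Castro, Galvao, and Nunes (2025) extends beyond a scalar shock. We keep its monotonicity and concavity hypotheses, let the shock range over $[0,1]^k$, and take the primitives and the shock transition to be bounded and 1-Lipschitz. We count the concave functions whose upper envelope is needed to approximate the value function within $\varepsilon$. With one shock the count is one. With $k\ge2$ shocks, discount factor $\beta$, and no limit on the number of state and choice variables, the worst-case count $N$ satisfies
$$\log\log N=(1+o(1))\,\frac{(k-1)\log^2(1/\varepsilon)}{2\log(1/\beta)}\qquad(\varepsilon\to0).$$
The lower bound holds at every quantile level and for every i.i.d. shock with a positive $C^1$ density. The number of separated optimal choices obeys the same law. As an application, we consider such i.i.d. models with $p$ freely chosen state variables. At an accuracy of $\exp(-\Theta(\sqrt{\log p}))$, a second shock raises the worst-case number of payoff evaluations needed to compute the value from nearly linear to exponential in $p$. Under expected utility that number remains polynomial.

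**Keywords.** Quantile preferences, dynamic programming, concavity, multidimensional shocks, curse of dimensionality.

**JEL classification.** C61, C63, D81.

## 1. Introduction

Concavity of the value function underlies much of dynamic economics. It makes optimal choices well behaved and first-order conditions sufficient, and it allows large models to be solved by convex programming. Under expected utility (EU), concave primitives give a concave value function however many shocks there are; see Stokey, Lucas, and Prescott (1989).

De Castro and Galvao (2019) replaced the expectation in the Bellman equation by a $\tau$-quantile. De Castro, Galvao, and Nunes (2025), henceforth CGN, extended that model to general spaces of states, choices, and shocks. Their existence and monotonicity theorems allow several shocks. Their concavity theorem (Theorem 3.15) requires a scalar shock (Assumption 7), and their Euler equation inherits this restriction. It is also maintained in the estimation theory of Liu, de Castro, and Galvao (2026). Baruník, Janásek, and Sárkány (2026), who work with many risk factors, turn to reinforcement learning.

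Some loss of concavity with several shocks is to be expected, because value-at-risk is not a convex risk measure (Artzner et al. (1999)). That observation does not say how large the loss is. One might hope that with two smoothly distributed shocks, both raising the payoff, the problem splits into a moderate number of concave problems.

The first contribution of this paper is to measure the loss. Put
$$L=\log(1/\varepsilon),\qquad b=\log(1/\beta),\qquad D(\varepsilon)=\exp\Big\{\frac{(k-1)L^2}{2b}\Big\}.\tag{1}$$
Consider models with $k\ge2$ shocks that satisfy CGN's other hypotheses for concavity and a Lipschitz normalization. We show that the value function is within $\varepsilon$ of a maximum of $\exp\{D(\varepsilon)^{1+o(1)}\}$ concave functions, whatever the number of state variables. We then construct models, with $D(\varepsilon)^{1+o(1)}$ state variables, that need this many. Thus the constant in (1) is exact. With fewer state variables, the worst-case logarithm of the count is of the same order as for arbitrary Lipschitz functions.

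The second contribution concerns tractability. For models with i.i.d. shocks in which the next state is chosen freely, we bound from above and below the number of payoff evaluations needed to compute the value at one state. The bounds show an exponential gap between one shock and two, and between quantiles and expectations.

Several ingredients come from earlier work. A single step of our upper bound uses the disjunctive representation of chance constraints associated with $p$-efficient points (Dentcheva, Prékopa, and Ruszczyński (2000)). Trees that become coarser with depth appear in Kearns, Mansour, and Ng (2002). Our lower bound uses an exact form of the principle that the derivative of a quantile is a conditional expectation (Gouriéroux, Laurent, and Scaillet (2000)). The resulting functional is a weighted mean in the sense of Chew (1983). The query bound ends with a hidden-optimum argument of the kind in Nemirovski and Yudin (1983).

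Earlier exponential lower bounds include those of Chow and Tsitsiklis (1989), who do not impose concavity, and Zhang and Sun (2020), who study particular dual dynamic programming algorithms. Ours apply to concave primitives and to all algorithms. In the other direction, the theorem of Prékopa (1973) makes a quantile concave when the shock is log-concave and the payoff is jointly concave in decisions and shocks. Joint concavity is not among CGN's assumptions, and it excludes the product of an asset holding and its return. We know of no earlier matching bounds on the nonconcavity of the recursive quantile model.

Section 2 explains what a second shock changes. Section 3 states the bounds, Section 4 applies them to computation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Quantiles with one and with several shocks

For $\tau\in(0,1)$, let $Q_\tau[X]=\inf\{a:\Pr[X\le a]\ge\tau\}$. This operator is monotone and positively homogeneous, and it commutes with the addition of constants. In particular,
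$$|Q_\tau[X]-Q_\tau[X']|\le\operatorname{ess\,sup}|X-X'|.\tag{2}$$

If $W$ is scalar and $g(x,\cdot)$ is continuous and nondecreasing, then $Q_\tau[g(x,W)]=g(x,Q_\tau[W])$. The decision maker acts as if one fixed scenario will occur, so concavity in $x$ is preserved. With two shocks, a whole curve of scenarios is pivotal, and the weights placed on them can depend on $x$.

**Example 2.1.** Let $W$ be uniform on $[0,1]^2$ and $0<\lambda\le\alpha<\min\{\tau,1-\tau\}$. For $x\in[0,1]$, set
$$g(x,w)=(1+\lambda xw_2)(w_1-\tau)+\alpha w_2+\lambda x.$$
This function is affine in $x$ and nondecreasing in all variables. Conditioning on $W_2$ gives
$$\Pr[g(x,W)\le t]=\tau+E\Big[\frac{t-\lambda x-\alpha W_2}{1+\lambda xW_2}\Big]$$
for $t$ in a neighborhood of $[\lambda x,\lambda x+\alpha]$. Therefore
$$Q_\tau[g(x,W)]=\lambda x+\alpha\Big(\frac1{\log(1+\lambda x)}-\frac1{\lambda x}\Big)=\frac\alpha2+\lambda\Big(1-\frac\alpha{12}\Big)x+\frac{\alpha\lambda^2}{24}x^2+O(x^3),$$
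which is strictly convex near zero. ◊

The question is how much of this effect can accumulate over time under discounting.

## 3. Theoretical results

### 3.1 States, decisions, shocks, and assumptions

The shock space is $\mathcal Z=[0,1]^k$. The state and choice spaces $\mathcal X,\mathcal Y\subset[0,1]^p$ are nonempty, compact, and convex. Vectors are ordered coordinatewise, and $\|\cdot\|$ is the maximum norm, also on product spaces. Given $\beta,\tau\in(0,1)$, the value function is the unique continuous solution of
$$v(x,z)=\max_{y\in\Gamma(x,z)}J(x,y,z),\qquad J(x,y,z)=u(x,y,z)+\beta Q_\tau\big[v(\phi(x,y,W),W)\mid z\big],\tag{3}$$
where next period's shock $W$ has law $K(z,\cdot)$.

**Assumption S (Shape).**

(i) $K(z,F)$ is continuous in $z$ for compact $F$, $K(z,\cdot)$ has full support, and $K(z,\cdot)$ increases with $z$ in the sense of first-order dominance.

(ii) $u$ and each coordinate of $\phi$ are concave in $(x,y)$ and nondecreasing in $x$ and $z$.

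(iii) $\Gamma$ has nonempty compact values that expand with $x$ and $z$, and each $\Gamma(\cdot,z)$ has a convex graph.

An absolute error $\varepsilon$ is meaningful only once the scale of the model is fixed.

**Assumption U (Units).** We have $|u|\le1$. The maps $u$, $\phi$, and $\Gamma$ are 1-Lipschitz, the last in Hausdorff distance. Any two laws $K(z,\cdot)$ and $K(z',\cdot)$ admit a coupling with $\|W-W'\|\le\|z-z'\|$ almost surely.

Let $\mathcal M(p)$ be the class of models satisfying S and U. They all satisfy Assumptions 1–6 of CGN. Of the hypotheses of CGN's concavity theorem, only $k=1$ has been dropped.

Our examples lie in a much smaller class. Fix a law $P$ with a strictly positive $C^1$ density on $[0,1]^k$. Let $\mathcal S(P,p)$ consist of the models in $\mathcal M(p)$ in which shocks are i.i.d. with law $P$ and
$$\mathcal X=\mathcal Y=\Gamma(x,z)=[0,1]^p,\qquad\phi(x,y,z)=y.$$

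### 3.2 Two measures of nonconcavity

**Definition 3.1.** For a given model, $N(\varepsilon)$ is the least $n$ such that, for each $z$, there are concave functions $f_1,\dots,f_n$ on $\mathcal X$ with
$$\sup_x\big|v(x,z)-\max_if_i(x)\big|\le\varepsilon.$$
The number $M(\varepsilon)$ is the largest size of a set of choices, all optimal at the same $(x,z)$, such that any two distinct members $y,y'$ satisfy
$$J\big(x,\tfrac12(y+y'),z\big)<v(x,z)-\varepsilon.$$

For $k=1$, Theorem 3.15 of CGN says that $v$ is concave in $x$ and that the set of optimal choices is convex. Hence $N(\varepsilon)=M(\varepsilon)=1$. The same holds under EU for every $k$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\beta$ and $k$ and, in statements about $\mathcal S(P,p)$, on $\tau$ and $P$. They never depend on $p$ or $\varepsilon$. With the notation (1), write
$$D_\pm(\varepsilon)=D(\varepsilon)\exp\{\pm CL\log L\}.$$
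Both quantities are $D(\varepsilon)^{1+o(1)}$.

### 3.3 What survives of concavity

**Theorem 3.2.** *Let $k\ge2$. For all sufficiently small $\varepsilon$, every $p$, and every model in $\mathcal M(p)$,*
$$\max\{\log N(\varepsilon),\log M(\varepsilon)\}\le\min\{CpL,\ D_+(\varepsilon)\}.$$

The bound $CpL$ uses only Lipschitz continuity. The bound $D_+(\varepsilon)$ uses the concavity of the primitives and does not depend on the dimension.

### 3.4 Sharpness

**Theorem 3.3.** *Let $k\ge2$ and $\beta,\tau\in(0,1)$, and let $P$ have a positive $C^1$ density on $[0,1]^k$. There is $p_0$ such that the following hold for all $p\ge p_0$.*

*(a) For all sufficiently small $\varepsilon$, uniformly in $p$, some model in $\mathcal S(P,p)$ satisfies*
$$\min\{\log N(\varepsilon),\log M(\varepsilon)\}\ge c\min\{p,\ D_-(\varepsilon)\}.$$

*(b) For each $\eta\in(0,1)$ there are $c_\eta,\varepsilon_\eta>0$ with this property: if $\varepsilon\le\varepsilon_\eta$ and $p\le D(\varepsilon)^{1-\eta}$, then some model in $\mathcal S(P,p)$ satisfies $\log N(\varepsilon)\ge c_\eta\,pL$.*

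Thus both terms in Theorem 3.2 are needed. Taking $p=\lceil D_-(\varepsilon)\rceil$ in part (a) gives the following.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, let $N^*(\varepsilon)$ be the supremum of $N(\varepsilon)$ over $\bigcup_p\mathcal M(p)$, or over $\bigcup_p\mathcal S(P,p)$. In either case, as $\varepsilon\to0$,*
$$\log\log N^*(\varepsilon)=\frac{(k-1)L^2}{2b}+O(L\log L).$$
*The same formula holds for the supremum of $M(\varepsilon)$.*

The leading term depends on neither the risk attitude $\tau$ nor the correlation between the shocks.

The formula has a simple interpretation. One direction of the shock is used up in fixing the quantile level, and the remaining $k-1$ directions can be made to enter as an average. A payoff at date $t$ matters at accuracy $\varepsilon$ only if it varies by $\varepsilon\beta^{-t}$. A Lipschitz payoff can vary by this amount about $\beta^t/\varepsilon$ times in each direction. The number of histories that matter is therefore roughly
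$$\prod_{t\le L/b}(\beta^t/\varepsilon)^{k-1}=D(\varepsilon)^{1+o(1)}.$$
Our construction attaches a separate copy of the convexity in Example 2.1 to each such history.

**Remark 3.5.** The bounds on $N$ in Theorem 3.3 remain valid if $u$ must be $C^\infty$, strictly concave in $(x,y)$, and strictly increasing in $x$ and $z$. The proof is at the end of Appendix A.3.

## 4. Application: The cost of solving the model

Suppose that $\beta$, $\tau$, and $P$ are known and that $u$ is accessed by queries. A query names a point $(x,y,z)$. It returns $u(x,y,z)$ and the superdifferential of $u(\cdot,\cdot,z)$ at $(x,y)$.

Let $\operatorname{Cost}(\varepsilon,p)$ be the least number of queries with which a randomized algorithm can do the following. Given any $(x,z)$ and any model in $\mathcal S(P,p)$, it returns $v(x,z)$ within $\varepsilon$ with probability at least $2/3$. Other computations are free.

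**Theorem 4.1.** *Let $\beta,\tau\in(0,1)$, and let $P$ have a positive $C^1$ density on $[0,1]^k$. The following hold for sufficiently small $\varepsilon$.*

*(a) If $k\ge2$ and $p\ge p_0$, then*
$$c\min\{p,D_-(\varepsilon)\}\le\log\operatorname{Cost}(\varepsilon,p)\le\min\{CpL,\ \log p+D_+(\varepsilon)\}.$$

*(b) If $k=1$, then $\operatorname{Cost}(\varepsilon,p)\le CpL^3$.*

*(c) If the quantile in (3) is replaced by an expectation, the cost is at most $p\exp\{kL^2/b+CL\log L\}$.*

To compare the three cases, fix $k\ge2$ and take $p=\lceil D_-(\varepsilon)\rceil$. Then
$$\varepsilon=\exp\Big\{-(1+o(1))\sqrt{\tfrac{2b\log p}{k-1}}\Big\},$$
which tends to zero more slowly than any negative power of $p$. At this accuracy the worst-case costs are:

| Model | Queries |
|---|---|
| Quantile, one shock | at most $p^{1+o(1)}$ |
| Expected utility, $k$ shocks | at most $p^{5+o(1)}$ |
| Quantile, $k$ shocks | at least $e^{cp}$ |

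## 5. Conclusion

The scalar shock in CGN's concavity theorem cannot be dispensed with. For Lipschitz models with $k\ge2$ shocks, Theorem 3.2 gives a weaker statement that survives, and Corollary 3.4 shows that its leading constant cannot be improved.

These are worst-case results for fixed $\beta$ and $\tau$. The doubly exponential rate requires the number of state variables to grow as $\varepsilon$ falls, and we have not determined the $O(L\log L)$ term. Particular models with several shocks may well be concave. When they are, the reason must be some structure beyond Assumptions S and U.

## Appendix A: Proofs

### A.1 Preliminaries

Let $\Lambda=1/(1-\beta)$.

**Lemma A.1.** *Under S and U, $v$ is nondecreasing in $(x,z)$, $|v|\le\Lambda$, and both $v$ and $J$ are $\Lambda$-Lipschitz.*

*Proof.* By (2), the Bellman operator is a $\beta$-contraction. It suffices to show that it preserves the closed set of nondecreasing, $\Lambda$-Lipschitz functions bounded by $\Lambda$.

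Monotonicity is preserved by S, and the bound is preserved because $1+\beta\Lambda=\Lambda$. For the Lipschitz property, take $(x,y,z)$ and $(x',y',z')$ at distance $d$ and couple the next shocks as in U. The pairs $(\phi,W)$ are then within distance $d$ almost surely. By (2), the objectives differ by at most $(1+\beta\Lambda)d=\Lambda d$. Since $\Gamma$ is 1-Lipschitz, maximization preserves this constant. ∎

For $\xi,\theta\in[0,1]^n$, write $d(\xi,\theta)=n^{-1}\sum_\ell|\xi_\ell-\theta_\ell|$. If $\xi$ is fixed and $\theta$ is uniform on $\{0,1\}^n$, the summands are independent, lie in $[0,1]$, and have mean $1/2$. The inequality of Hoeffding (1963) gives
$$\Pr[d(\xi,\theta)\le1/4]\le e^{-n/8}.\tag{4}$$

### A.2 Proofs of Section 3.3

Call a function on $\mathcal X$ *admissible* if it is bounded, concave, and nondecreasing.

**Lemma A.2.** *Suppose that, for every $w$, $v(\cdot,w)$ is within $\eta$ of the maximum of a family $\mathcal F_w$ of at most $n$ admissible functions. For an integer $m\ge1$, put*
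$$\eta'=\beta(\eta+\Lambda/m),\qquad n'=[(m+1)n]^{m^{k-1}}.$$
*Then, for every $z$, $J(\cdot,\cdot,z)$ is within $\eta'$ of a maximum of at most $n'$ concave functions of $(x,y)$. Also, $v(\cdot,z)$ is within $\eta'$ of a maximum of at most $n'$ admissible functions.*

*Proof.* Round $W$ upward to a point $\widehat W$ of the grid $\{1/m,\dots,1\}^k$. The function $g(w)=v(\phi(x,y,w),w)$ is nondecreasing and $\Lambda$-Lipschitz. By (2), rounding changes its quantile by at most $\Lambda/m$.

Let $\mathcal U_z$ be the collection of upper sets $U$ of the grid with $\Pr[\widehat W\in U\mid z]>1-\tau$. The grid consists of $m^{k-1}$ lines parallel to the first axis, and an upper set meets each line in one of $m+1$ ways. Hence $|\mathcal U_z|\le(m+1)^{m^{k-1}}$. Let $\partial U$ consist of the lowest point of $U$ on each line that it meets.

A random variable $X$ with finitely many values satisfies $Q_\tau[X]\ge t$ if and only if $\Pr[X\ge t]>1-\tau$. Since $\{g\ge t\}$ is an upper set,
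$$Q_\tau[g(\widehat W)\mid z]=\max_{U\in\mathcal U_z}\ \min_{w\in\partial U}g(w).$$

Replace each $v(\cdot,w)$ by $\max\mathcal F_w$. A minimum of maxima equals the maximum, over all selections, of the selected minima. Thus $J(\cdot,\cdot,z)$ is within $\eta'$ of the maximum of the functions
$$(x,y)\mapsto u(x,y,z)+\beta\min_{w\in\partial U}f_w(\phi(x,y,w)),\qquad U\in\mathcal U_z,\quad f_w\in\mathcal F_w.\tag{5}$$
There are at most $n'$ of them. Each is bounded, concave in $(x,y)$, and nondecreasing in $x$. By S(iii), its supremum over $y\in\Gamma(x,z)$ is admissible. ∎

*Proof of Theorem 3.2.* Set
$$T=\lceil b^{-1}\log(4\Lambda/\varepsilon)\rceil,\qquad m_t=\lceil4\Lambda T\beta^t/\varepsilon\rceil\quad(1\le t\le T).\tag{6}$$
Start from $\mathcal F_w=\{0\}$, which has error at most $\Lambda$. Apply Lemma A.2 with $m=m_T,m_{T-1},\dots,m_1$ in turn. The final error is at most
$$\beta^T\Lambda+\sum_{t=1}^T\beta^t\Lambda/m_t\le\varepsilon/2.\tag{7}$$
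The final number $n_0$ of functions satisfies
$$\log n_0\le\sum_{t=1}^T\log(m_t+1)\prod_{s\le t}m_s^{k-1}\le T\log(m_1+1)\prod_{t=1}^Tm_t^{k-1}.$$
Now $T=L/b+O(1)$, and $\log m_t\le L-bt+O(\log L)$ uniformly in $t\le T$. Hence
$$\sum_{t=1}^T\log m_t\le TL-\frac{bT^2}2+O(L\log L)=\frac{L^2}{2b}+O(L\log L).\tag{8}$$
This gives $\log N(\varepsilon)\le\log n_0\le D_+(\varepsilon)$.

Assign to each optimal choice at $(x,z)$ a function (5) that attains the maximum there. If two choices share a function, concavity and (7) show that their midpoint loses at most $\varepsilon$. Therefore $M(\varepsilon)\le n_0$.

For the other bound, take an $\varepsilon/(2\Lambda)$-net $\{x_i\}$ of $\mathcal X$ with at most $(C/\varepsilon)^p$ points. The maximum of the concave functions $v(x_i,z)-\Lambda\|x-x_i\|$ is within $\varepsilon$ of $v(x,z)$. Finally, the choices counted by $M(\varepsilon)$ are more than $2\varepsilon/\Lambda$ apart, so there are at most $(C/\varepsilon)^p$ of them. ∎

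### A.3 Proofs of Section 3.4

Write $z=(z_1,r)$ and $W=(W_1,R)$, where $r,R\in[0,1]^{k-1}$. The first lemma constructs an increasing function of the shock around which the quantile can be computed exactly.

**Lemma A.3.** *There are $\delta\in(0,1)$ and a Lipschitz function $A:\mathcal Z\to\mathbb R$ with the following properties.*

*(i) $A(z')-A(z)\ge\delta\|z'-z\|$ whenever $z'\ge z$.*

*(ii) If $e\ge1$ and $g$ are continuous on $[0,1]^{k-1}$ and $\max g-\min g\le\delta$, then*
$$Q_\tau[e(R)A(W)+g(R)]=\frac{E[g(R)/e(R)]}{E[1/e(R)]}.\tag{9}$$

*Proof.* The conditional distribution function $F(z_1\mid r)$ of $W_1$ given $R=r$ is $C^1$, with $\partial F/\partial z_1>0$. Let $q_1=Q_\tau[W_1]$, and choose $\alpha\in(0,1)$ with $\alpha(k-1)<\min\{q_1,1-q_1\}$. Put
$$s(r)=Q_\tau\Big[W_1+\alpha\sum_iR_i\Big]-\alpha\sum_ir_i.$$
Then $0<s(r)<1$, and $E[F(s(R)\mid R)]=\Pr[W_1\le s(R)]=\tau$. Define
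$$A_1(z)=z_1-s(r),\qquad A_2(z)=F(z_1\mid r)-F(s(r)\mid r).$$
These functions have the same sign and the same zero set. On that set, $\nabla A_2$ is a positive multiple of $(1,\alpha,\dots,\alpha)$. By compactness we can choose, in order:

- $\delta_2,c_0>0$ such that all partial derivatives of $A_2$ are at least $c_0$ on $\{|A_2|\le2\delta_2\}$;
- $\delta_1>0$ such that $|A_1|\le\delta_1$ implies $|A_2|<\delta_2$;
- $0<\delta<\min\{c_0,\alpha,\delta_2/2\}$ such that $|A_2|\le2\delta$ implies $|A_1|\le\delta_1$, and $2\delta\le F(s(r)\mid r)\le1-2\delta$ for all $r$.

Let $\langle a\rangle_\eta$ denote the projection of $a$ onto $[-\eta,\eta]$, and set
$$A=\langle A_2\rangle_{\delta_2}+\big(A_1-\langle A_1\rangle_{\delta_1}\big).$$
Both summands are nondecreasing. Every point satisfies $|A_2|<\delta_2$ or $|A_1|>\delta_1$. Near it, one of the summands therefore has all partial derivatives at least $\delta$. This proves (i).

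We have $A=A_2$ where $|A_2|\le2\delta$. Elsewhere, $A$ has the sign of $A_2$ and $|A|>2\delta$. Given $R=r$, the variable $F(W_1\mid r)$ is uniform, so
$$\Pr[A(W)\le a\mid R=r]=F(s(r)\mid r)+a\qquad(|a|\le2\delta).$$
Let $t^*$ be the right side of (9). It lies between $\min g$ and $\max g$. For $|t-t^*|\le\delta$, we can take $a=(t-g(r))/e(r)$ and integrate to obtain
$$\Pr[e(R)A(W)+g(R)\le t]=\tau+(t-t^*)E[1/e(R)].$$
This proves (ii). ∎

**Lemma A.4.** *There are $\kappa\in(0,1]$ and a function $\psi(\xi,z)=\xi\,\psi_0(z)$, $\xi\in[0,1]$, such that $0\le\psi_0\le\delta$ and $\psi_0$ is $\delta/2$-Lipschitz. Moreover, the function*
$$H(\xi)=Q_\tau[A(W)+\psi(\xi,W)]$$
*is smooth on $[0,1]$, with $H(0)=0$, $0\le H\le\delta$, and $H''\ge\kappa$.*

*Proof.* Let $\bar A=1+\max|A|$ and $\psi_0(z)=\lambda(r_1A(z)+\bar A-r_1)$. The conditions on $\psi_0$ hold for small $\lambda>0$. They give $0\le H\le\delta$, because $Q_\tau[A(W)]=0$ by (9).

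Take $\lambda\le\delta$, and apply (9) with $e=1+\lambda\xi r_1$ and $g=\lambda\xi(\bar A-r_1)$. This gives
$$H(\xi)=\lambda\xi\big(\bar A-j(\lambda\xi)\big),\qquad j(t)=\frac{E[R_1/(1+tR_1)]}{E[1/(1+tR_1)]}.$$
The function $j$ is smooth near zero, with $j'(0)=-\operatorname{Var}(R_1)$. So the second derivative of $-tj(t)$ at zero is $2\operatorname{Var}(R_1)>0$. For small $\lambda$ we can take $\kappa=\lambda^2\operatorname{Var}(R_1)$. ∎

We now build the model. It depends on integers $T\ge2$ and $m_1,\dots,m_T$ such that
$$m_1=1,\qquad m_2\ge\dots\ge m_T\ge1,\qquad m_t\le\max\{1,\ c_1\beta^{t-T}/T^2\},\tag{10}$$
where the constant $c_1>0$ is chosen below.

**Cells.** The density of $R$ lies between two positive constants $f_-$ and $f_+$. For each $t$, cut $[0,1]^{k-1}$ along the first coordinate into $m_t$ slabs of equal probability. Cut each slab along the second coordinate in the same way, and continue through all coordinates. This produces a family $\mathcal J_t$ of $m_t^{k-1}$ equally likely boxes, each with sides at least $f_-/(f_+m_t)$.

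If $m_t=1$, attach the function $\chi_{t,j}\equiv1$ to the single box. Otherwise, for $j\in\mathcal J_t$, trim a fraction $f_-/(4(k-1)f_+T)$ from both ends of each side of box $j$. Let $\chi_{t,j}$ take values in $[0,1]$, equal one on the trimmed box, vanish outside the interior of box $j$, and be $CTm_t$-Lipschitz. In both cases,
$$\Pr[\chi_{t,j}(R)=1]\ge\Big(1-\frac1{2T}\Big)m_t^{-(k-1)}.\tag{11}$$

**States.** For $0\le t\le T$, let $I_t=\mathcal J_{t+1}\times\dots\times\mathcal J_T$, with $I_T$ a singleton. Put $n=|I_0|=\prod_tm_t^{k-1}$. States and choices are
$$x=(\sigma,x^0,\dots,x^T),\qquad y=(\sigma',y^0,\dots,y^T),$$
where $\sigma,\sigma'\in[0,1]$ and $x^t,y^t\in[0,1]^{I_t}$. We have $|I_1|=n$. By (10), the subsequent sizes at least halve until they reach one. The dimension is therefore at most $3n+T+1$. Write $[\xi]_t$ for the vector whose block $t$ is $\xi$ and whose other entries are zero.

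For $1\le t\le T$ and $\xi\in[0,1]^{I_{t-1}}$, define $\Phi^t(\xi,r)\in[0,1]^{I_t}$ by
$$\Phi^t(\xi,r)_i=\sum_{j\in\mathcal J_t}\chi_{t,j}(r)\,\xi_{(j,i)}.$$
Thus $\Phi^t$ reads the part of $\xi$ indexed by the box containing $r$. It is linear, nondecreasing, and 1-Lipschitz in $\xi$. In $r$ it is $CTm_t$-Lipschitz, and it is constant when $m_t=1$. Put
$$\Phi(x,r)=\big(0,\ \sigma\mathbf 1,\ \Phi^1(x^0,r),\dots,\Phi^T(x^{T-1},r)\big).$$

**Payoff.** Let $a_t=\delta\beta^{T-t}$. Let $\gamma:[0,1]^{I_0}\to[0,2]$ be a convex, 2-Lipschitz function, to be specified later. Define
$$\begin{aligned}u(x,y,z)={}&A(z)+\psi(x^T,z)-\gamma(y^0)-3\sigma'-3\|(y^0-\sigma\mathbf 1)^+\|\\&-\sum_{t=1}^Ta_{t-1}\big\|\big(y^t-\Phi^t(x^{t-1},r)\big)^+\big\|.\end{aligned}\tag{12}$$
Choices are unconstrained in the cube, and $\phi(x,y,z)=y$.

The payoff is concave in $(x,y)$ and nondecreasing in $x$. By (10), the last sum in (12) is Lipschitz in $r$ with constant at most
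$$\sum_{t:\,m_t\ge2}a_{t-1}CTm_t\le Cc_1.$$
Choose $c_1$ so that this is at most $\delta/2$. Then $u-A$ is $\delta$-Lipschitz in $z$, and Lemma A.3(i) shows that $u$ is nondecreasing in $z$.

Since $\sum_ta_t\le\Lambda$, both $|u|$ and the Lipschitz constant of $u$ are bounded by a number $K_0$ independent of $T$, $(m_t)$, and $\gamma$. So $u/K_0$ defines a model in $\mathcal S(P,p)$ for every $p\ge3n+T+1$, after adding unused coordinates. Dividing $u$ by $K_0$ divides $v$ and $J$ by $K_0$. We do the calculations with $u$ itself.

Let $R^{(1)},\dots,R^{(T)}$ be independent copies of $R$. For $\ell=(j_1,\dots,j_T)\in I_0$ and $\xi\in[0,1]^{I_0}$, set
$$\chi_\ell=\prod_{t=1}^T\chi_{t,j_t}(R^{(t)}),\qquad G(\xi)=E\Big[H\Big(\sum_\ell\chi_\ell\xi_\ell\Big)\Big].$$
Write $h(y)=Q_\tau[v(y,W)]$, and let $\hat x$ be the state with $\sigma=1$ and all other entries zero.

**Lemma A.5.** *We have $h(0)=-\gamma(0)/(1-\beta)$ and*
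$$v([\xi]_0,z)=A(z)+h(0)+\beta^TG(\xi),\tag{13}$$
$$J(\hat x,y,z)\le A(z)+\beta h(0)+\beta^{T+1}G(y^0)-\gamma(y^0).\tag{14}$$
*Equality holds in (14) when $y=[y^0]_0$.*

*Proof.* For fixed $(y,z)$, the payoff is nondecreasing in $x$, 3-Lipschitz in $\sigma$, and $a_t$-Lipschitz in $x^t$. Since $v(x,z)=\max_y\{u(x,y,z)+\beta h(y)\}$, the function $v$ has the same properties. By monotonicity of the quantile and (2), so does $h$.

Replace a choice $y$ by the coordinatewise minimum $\bar y=y\wedge\Phi(x,r)$. This removes all the penalties in (12) that follow the term $\gamma$. The saving covers the possible fall in $\beta h-\gamma$, block by block, because
$$3\ge3\beta,\qquad 3\ge\beta a_0+2,\qquad a_{t-1}=\beta a_t.$$
Therefore
$$J(x,y,z)\le A(z)+\psi(x^T,z)-\gamma(\bar y^0)+\beta h(\bar y),\tag{15}$$
with equality if $y\le\Phi(x,r)$.

If $\sigma=0$, then $\bar y^0=0$. As $h$ is nondecreasing, the choice $y=\Phi(x,r)$ is optimal. Taking $x=0$ and using $Q_\tau[A(W)]=0$, we get $h(0)=-\gamma(0)+\beta h(0)$. For every state with $\sigma=0$, it follows that
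$$v(x,z)-h(0)=A(z)+\psi(x^T,z)+\beta\big(h(\Phi(x,r))-h(0)\big).\tag{16}$$

Put $h_t(\xi)=h([\xi]_t)-h(0)$. Equation (16) gives $h_T=H$, which takes values in $[0,\delta]$. Suppose that $h_t$ takes values in $[0,\delta]$. Then (16) and (9), with $e\equiv1$, give
$$h_{t-1}(\xi)=Q_\tau\big[A(W)+\beta h_t(\Phi^t(\xi,R))\big]=\beta E\big[h_t(\Phi^t(\xi,R))\big],$$
which also lies in $[0,\delta]$. By induction, $h_0=\beta^TG$.

Since $m_1=1$, the map $\Phi^1$ is the identity and $h_0=\beta h_1$. Hence (16) implies (13). At $x=\hat x$ we have $\bar y=[y^0]_0$, so (15) gives (14) and its equality case. ∎

At most one $\chi_\ell$ is nonzero, and $H(0)=0$. Hence
$$G(\xi)=\sum_\ell G_\ell(\xi_\ell),\qquad G_\ell(a)=E[H(\chi_\ell a)].$$
By (11),
$$G_\ell''\ge\kappa\Pr[\chi_\ell=1]\ge\frac\kappa n\Big(1-\frac1{2T}\Big)^T\ge\frac\kappa{2n}.\tag{17}$$
Define
$$\bar G(\xi)=\sum_\ell G_\ell(1)\xi_\ell,\qquad\rho(\xi)=\frac1n\sum_\ell\min\{\xi_\ell,1-\xi_\ell\},\qquad\Delta=\frac{\kappa\beta^{T+1}}8.$$
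The linear function $\bar G$ has nonnegative coefficients summing to at most $\delta$. It agrees with $G$ on $\{0,1\}^n$. By (17) and the inequality $a(1-a)\ge\frac12\min\{a,1-a\}$,
$$\beta^{T+1}\big(\bar G(\xi)-G(\xi)\big)\ge\beta^{T+1}\frac\kappa{4n}\sum_\ell\xi_\ell(1-\xi_\ell)\ge\Delta\rho(\xi).\tag{18}$$

*Proof of Theorem 3.3.* Take $\gamma=\beta^{T+1}\bar G$. We first show that the scaled model satisfies
$$\min\{N(\varepsilon),M(\varepsilon)\}\ge e^{n/8}\qquad\text{whenever }\varepsilon\le\frac{\Delta}{20K_0}.\tag{19}$$

Let $\Theta\subset\{0,1\}^n$ be a maximal set whose points are at mutual $d$-distance greater than $1/4$. By maximality and (4), $|\Theta|\ge e^{n/8}$. The midpoint of any two distinct points of $\Theta$ has $\rho>1/8$.

By (14) and (18), every choice $[\theta]_0$ with $\theta\in\{0,1\}^n$ is optimal at $\hat x$. In the scaled model, the midpoint of two choices indexed by $\Theta$ loses more than $\Delta/(8K_0)>\varepsilon$. This proves (19) for $M$.

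Suppose next that a maximum of concave functions approximates $v(\cdot,z)$ within $\varepsilon$. If one of them attains the maximum at two states, then $v$ at their midpoint is at most $2\varepsilon$ below the average of $v$ at the two states. For states $[\theta]_0$ and $[\theta']_0$ indexed by $\Theta$, equations (13) and (18) show that this shortfall exceeds $\Delta/(8K_0)>2\varepsilon$. So these states require distinct functions, which proves (19) for $N$.

It remains to choose the parameters. For $2\le t\le T$, let $\bar m_t$ be the largest power of two, possibly $2^0$, not exceeding $\max\{1,c_1\beta^{t-T}/T^2\}$. Put $\bar n(T)=\prod_{t=2}^T\bar m_t^{k-1}$. Then
$$\log\bar n(T)\ge(k-1)\sum_{t=2}^T\big[b(T-t)-2\log T-C\big]\ge\frac{(k-1)bT^2}2-CT\log T.\tag{20}$$
Repeatedly halving the last $m_t$ that exceeds one preserves (10). Hence $n$ can be any power of $2^{k-1}$ between $1$ and $\bar n(T)$.

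Given $p\ge7$ and $T\le p/4$, take the largest such $n$ with $n\le p/5$. Then $3n+T+1\le p$, and
$$n\ge2^{1-k}\min\{p/5,\ \bar n(T)\}.\tag{21}$$
By (20), we can choose $p_0$ so that $\bar n(\lfloor p/4\rfloor)\ge p$ for all $p\ge p_0$.

*Part (a).* Let $T_\varepsilon$ be the largest $T$ satisfying the condition in (19). Then $T_\varepsilon=L/b+O(1)$, and (20) gives $\bar n(T_\varepsilon)\ge D_-(\varepsilon)$. With $T=\min\{T_\varepsilon,\lfloor p/4\rfloor\}$, inequality (21) gives $n\ge c\min\{p,D_-(\varepsilon)\}$. Now apply (19).

*Part (b).* Take $T=\min\{\lfloor(1-\eta/4)L/b\rfloor,\lfloor p/4\rfloor\}$. Since $(1-\eta/4)^2>1-\eta$, inequality (20) gives $\bar n(T)\ge p$ for small $\varepsilon$. Thus $n\ge cp$.

Set $\omega^2=64K_0\varepsilon/(\kappa\beta^T)$. A Euclidean ball of radius $\omega\sqrt n$ in $\mathbb R^n$ has volume at most $(\omega\sqrt{2\pi e})^n\le(5\omega)^n$. So $[0,1]^n$ contains at least $(5\omega)^{-n}$ points at mutual Euclidean distance at least $\omega\sqrt n$. By (13) and (17), the midpoint shortfall of the scaled value function for any two of them is at least
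$$\frac{\beta^T}{K_0}\cdot\frac{\kappa}{2n}\cdot\frac{\omega^2n}{8}=4\varepsilon.$$
They therefore require distinct concave functions. It follows that
$$\log N(\varepsilon)\ge n\log\frac1{5\omega}\ge n\Big(\frac{\eta L}8-C\Big)\ge c_\eta\,pL$$
for small $\varepsilon$. ∎

*Proof of Remark 3.5.* Let $u$ now be the scaled payoff, and write $\zeta=(x,y,z)$. Take a smooth density $\varrho$ with compact support in the open cube. For small $s>0$, put
$$u_s(\zeta)=(1-s)\int u\big((1-s)\zeta+s\zeta'\big)\varrho(\zeta')\,d\zeta'+\frac s{2p+k}\sum_i\Big(\zeta_i-\frac{\zeta_i^2}4\Big).$$
This payoff satisfies S and U. It is $C^\infty$, strictly concave in $(x,y)$, and strictly increasing in $x$ and $z$. It is within $3s$ of $u$, so its value function is within $3\Lambda s$ of $v$. The midpoint shortfalls used above strictly exceed $2\varepsilon$, and they continue to do so for small $s$. ∎

### A.4 Proofs of Section 4

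*Proof of the lower bound in Theorem 4.1(a).* Choose the parameters as in the proof of Theorem 3.3(a). For a vertex $\theta\in\{0,1\}^n$, the map $\xi\mapsto d(\xi,\theta)$ is affine on the cube. Hence the following functions, with $\theta'$ ranging over vertices, are convex and 1-Lipschitz:
$$\pi(\xi)=\max_{\theta'}\big(\tfrac18-d(\xi,\theta')\big)^+,\qquad\pi_\theta(\xi)=\max_{\theta':\,d(\theta',\theta)\ge1/8}\big(\tfrac18-d(\xi,\theta')\big)^+.$$
We have $\pi=(\frac18-\rho)^+$ and $\pi_\theta(\theta)=0$. By the triangle inequality, $\pi_\theta=\pi$ on the relatively open set $\{\xi:d(\xi,\theta)>1/4\}$.

Let the *baseline* model have $\gamma=\beta^{T+1}\bar G+\Delta\pi$. For each vertex $\theta$ with $d(0,\theta)>1/4$, let *model $\theta$* have $\gamma=\beta^{T+1}\bar G+\Delta\pi_\theta$. These costs meet the requirements on $\gamma$. They also share the same $\gamma(0)$, and hence the same $h(0)$.

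By (14) and (18), the unscaled baseline value satisfies
$$v(\hat x,z)\le A(z)+\beta h(0)-\Delta\min_\xi\{\rho(\xi)+\pi(\xi)\}\le A(z)+\beta h(0)-\Delta/8.$$
In model $\theta$, the choice $[\theta]_0$ yields $A(z)+\beta h(0)$. After scaling, the two values differ by more than $2\varepsilon$.

Consider a correct algorithm that uses at most $q$ queries at $(\hat x,z)$. Run it on the baseline and on model $\theta$ with the same random choices. The runs agree until a query has $d(y^0,\theta)\le1/4$. The output is within $\varepsilon$ of the baseline value with probability at least $2/3$ in the first run and at most $1/3$ in the second. So the baseline run makes such a query with probability at least $1/3$.

Now average over a uniformly random vertex $\theta$. By (4), each baseline query is within $1/4$ of $\theta$ with probability at most $e^{-n/8}$. Also, $d(0,\theta)>1/4$ with probability at least $1-e^{-n/8}$. Therefore
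$$qe^{-n/8}\ge\tfrac13\big(1-e^{-n/8}\big).$$
When $p_0$ is large and $\varepsilon$ is small, this gives $\log q\ge n/16\ge c\min\{p,D_-(\varepsilon)\}$. ∎

*Proof of the upper bounds in Theorem 4.1.* We use the center-of-gravity method (Bubeck (2015), Theorem 2.1). For a concave function on a cube in $\mathbb R^d$ that is bounded in absolute value by $\Lambda$, it finds the maximum within $\varepsilon/2$ using $O(d\log(2\Lambda/\varepsilon))$ evaluations of the function and a supergradient.

*Part (a).* Unroll the $T$ applications of Lemma A.2 with the parameters (6). Each of the resulting functions is described by a tree whose nodes $\nu$ carry shocks $w_\nu$, with $z$ at the root. There are at most $B=T\prod_tm_t^{k-1}$ nodes. The function's value at $x$ is the maximum of $\Psi_{\rm root}$ over choices $y_\nu\in[0,1]^p$, where
$$\Psi_\nu=u(y_{\operatorname{parent}(\nu)},y_\nu,w_\nu)+\beta\min_{\nu'\text{ child of }\nu}\Psi_{\nu'}.\tag{22}$$
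The parent's choice at the root is $x$, and the last term is omitted at the leaves. The maximizations can be moved outside the minima because different subtrees involve disjoint variables. The list of trees depends on $P$ but not on $u$.

Each $\Psi_{\rm root}$ is concave in at most $pB$ variables and bounded by $\Lambda$. Its value and a supergradient cost at most $B$ queries, the supergradient being obtained by following minimizing children. One tree therefore costs $O(pB^2L)$ queries. By (7), the best value over all trees is accurate within $\varepsilon$. There are at most $\exp D_+(\varepsilon)$ trees, and $B\le D_+(\varepsilon)$ by (8). After enlarging the constant in $D_+$, we obtain $\log\operatorname{Cost}\le\log p+D_+(\varepsilon)$.

Alternatively, query $u$ on an $\varepsilon/(2\Lambda)$-net of $[0,1]^{2p+k}$. Any two models consistent with the answers have payoffs within $\varepsilon/\Lambda$ of each other, and hence values within $\varepsilon$. This gives $\log\operatorname{Cost}\le CpL$.

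*Part (b).* When $k=1$, we have $Q_\tau[v(y,W)]=v(y,Q_\tau[W])$, so the problem is deterministic. Truncating it after $T=O(L)$ periods leaves a single program (22) on a path. Its cost is $O(pT^2L)=O(pL^3)$.

*Part (c).* Under EU the value function is again $\Lambda$-Lipschitz and bounded by $\Lambda$, and rounding and truncation again have the error bound (7). Use the single tree in which each node at depth $t-1$ has all $m_t^k$ grid points as children, and replace the minimum in (22) by the expectation. The resulting program is concave. By (8), it has $B\le\exp\{kL^2/(2b)+CL\log L\}$ nodes. The bound $O(pB^2L)$ completes the proof. ∎
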